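# Worst-Case Guarantees at Every Critical Point of a Reweighted ℓ2,1 Model for Robust Unsupervised Feature Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*— Embedded feature selection methods replace a combinatorial problem with a continuous one and compute a critical point, usually with no bound on the quality of the resulting features. We prove such bounds, on arbitrary data, for every critical point of an ℓ2,1 self-representation model reweighted through a log-determinant. Under the squared loss, a critical point with effective size $m$ rounds deterministically to at most $\lceil m\rceil+1$ features. For every $k<m$, their error is at most $m/(m-k)$ times that of the best $k$-dimensional subspace, an asymptotically optimal trade-off. Under the correntropy loss, with any outliers, the factor is at most $4m/(m-k)$. A second model with a suitably chosen parameter gives $1+\varepsilon$ with $O(k/\varepsilon^3)$ features. A third needs no rounding at its local minimizers, at the cost of larger constants. In contrast, the plain ℓ2,1 penalty under the squared loss can lose a factor of order $kd/m^2$ among $d$ features, which is tight for $2k\le m=O(\sqrt{kd})$.**

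***Index Terms*— Feature selection, maximum correntropy criterion (MCC), column subset selection, nonconvex optimization.**

## I. Introduction

High-dimensional data can be reduced by learning a subspace or by keeping some of the original features. A subspace fits the data better, while features are cheaper to measure and easier to interpret. Many unsupervised methods connect the two: they learn a sparse transformation and read the features from its rows [2]–[5]. The GLoRSS method of Zhou *et al.* [1] combines this idea with the maximum correntropy criterion (MCC) in order to resist outliers.

The analysis of such a method typically ends by showing that its limit points are critical. This leaves open whether a critical point selects good features. The concern is real even for convex models: Sood and Hastie [6] report data on which ℓ2,1 self-representation does worse than random selection. Worst-case guarantees are known for combinatorial and sampling algorithms [7]–[9]. To our knowledge, no continuous feature selection model was known to give a relative-error guarantee at all of its critical points on arbitrary data.

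This paper shows that such a model exists. The main contributions are as follows:

1) For the squared loss, every nonzero critical point of a reweighted ℓ2,1 model is at least as good as determinantal sampling of the same effective size. The bound is attained for every spectrum, and it gives an asymptotically optimal number of features (Theorem 1).
2) For correntropy and other concave losses, every critical point obeys a constant-factor guarantee, with no assumption on the outliers (Theorem 2). An added subspace term, suitably weighted, improves the factor to $1+\varepsilon$ with more features (Theorem 3).
3) With one more differentiable penalty, every local minimizer is itself sparse and accurate (Theorem 4). For correntropy, closed-form block coordinate updates reach a comparable guarantee in polynomial time, up to an additive tolerance (Theorem 5).
4) For the squared loss, we determine the worst-case factor of the plain ℓ2,1 model up to constants when it is large (Theorem 6). Every continuous row-separable penalty with positive slope at zero has arbitrarily bad local minimizers (Proposition 1).

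The guarantees compare more than $k$ features with a $k$-dimensional subspace. They concern reconstruction, and the graph term of [1] is not treated. Running times count operations on real numbers.

Section II reviews earlier work. Section III presents the model, and Section IV analyzes and solves it. Section V studies separable penalties, and Section VI concludes. Proofs are in the Appendices, and Table I lists the notation.

TABLE I. NOTATION

| Notation | Description |
|---|---|
| $n,\ d$ | Numbers of samples and features |
| $k\ge1$ | Dimension of the benchmark subspace |
| $\kappa$ | Number of selected features |
| $B_{j\cdot}$ | The $j$th row of $B$ |
| $\Vert W\Vert_{2,1}$ | Sum of the Euclidean norms of the rows of $W$ |
| $e_r$ | The $r$th elementary symmetric function of a vector, or of the eigenvalues of a matrix |

## II. Related Works

Let $X=[\mathbf p_1,\dots,\mathbf p_n]^\top\in\mathbb R^{n\times d}$. Zero rows and columns play no role, and we assume they have been removed. For a loss $\rho$ and a feature set $S$, define

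$$\mathcal E(S)=\inf_H\sum_i\rho\big(\|\mathbf p_i^\top-\mathbf p_{i,S}^\top H\|^2\big),\qquad \mathrm{OPT}_k=\min_{\dim V\le k}\sum_i\rho\big(\mathrm{dist}(\mathbf p_i,V)^2\big).\tag{1}$$

The two combinatorial models of [1] minimize $\mathcal E(S)$ over sets of a given size, for $\rho(t)=t$ and for $\rho(t)=1-e^{-t/2\sigma^2}$. Every set of $k$ features has $\mathcal E(S)\ge \mathrm{OPT}_k$. A bound against $\mathrm{OPT}_k$ therefore also holds against the best $k$ features.

For the squared loss, volume sampling achieves the factor $(\kappa+1)/(\kappa+1-k)$ with $\kappa$ features [7], [8]. No method can beat $1+k/\kappa-o(1)$ in the worst case [8]. Dereziński *et al.* [9] give spectrum-dependent bounds for determinantal sampling. We do not improve these factors. We show that their order and leading constant are reached at every critical point of a continuous model.

Among relaxations, ℓ2,1 self-representation appears in [4] and [5]. Axiotis and Yasuda [10] analyze a sequential group lasso under restricted strong convexity and smoothness. GLoRSS fits $X\approx XUH$ with $U\ge0$ and penalizes $U$ by an ℓ2,1 norm and a graph Laplacian term. Along the curve $(tU,H/t)$ the fit is constant, while the penalty has positive derivative unless $U=0$. Its critical points thus all have $U=0$, so a guarantee of the kind sought here needs a different model.

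For robust losses, Clarkson and Woodruff [11] treat M-estimators that grow at least linearly, which excludes correntropy. Bhaskara and Kumar [12] and Deshpande and Pratap [13] select samples under a trimmed loss. The former discard extra points, and the latter assume that the inliers carry a fixed share of the total error. Hardt and Moitra [14] give conditional hardness when the dimension must be exactly $k$.

Several of our tools are borrowed. For the squared loss, our objective is that of sparse Bayesian learning [15], [16], with $X$ as both dictionary and response. Its reading as a reweighted norm is from [17]. The coordinate update is from [18], with a raised threshold as in [19]. The sample weights follow M-estimators of scatter [20], [21]. The rounding adapts proportional volume sampling [22], [23] and its derandomization follows [24]. The new part is the analysis of critical points.

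## III. A Reweighted Model Based on MCC

### A. Correntropy and Half-Quadratic Weights

Call $\rho:[0,\infty)\to[0,\infty)$ *admissible* if it is concave, nondecreasing and continuously differentiable, with $\rho(0)=0$ and $\rho'(0)>0$. The squared, correntropy, Huber, Cauchy and Tukey losses are admissible as functions of the squared residual.

The usual half-quadratic technique [25] gives a sample with squared residual $q$ the weight $\rho'(q)$. Under MCC this weight is exponentially small, so a large group of badly fitted inliers can be ignored. We use the weight $\rho(q)/q$ instead. Put

$$\phi(t)=\int_0^t\frac{\rho(s)}s\,ds,\qquad \psi(w)=\sup_{t\ge0}\{\phi(t)-wt\}.$$

The function $\phi$ is concave, and $\psi$ is convex and nonnegative. For $q>0$ we have $\phi(q)=\min_w\{wq+\psi(w)\}$, with unique minimizer $w=\rho(q)/q$. Concavity and monotonicity of $\rho$ give

$$\frac{\rho(q)}q\min\{t,q\}\ \le\ \rho(t)\ \le\ \rho(q)+\frac{\rho(q)}q\,t\qquad(t\ge0).\tag{2}$$

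### B. The Model

The variables are feature scales $\boldsymbol\eta\in[0,\infty)^d$ and sample weights $\mathbf w\in(0,\infty)^n$. Let $\Gamma=\mathrm{Diag}(\boldsymbol\eta)$ and $Y=\mathrm{Diag}(\mathbf w)^{1/2}X$, and set

$$A=Y^\top Y,\qquad M=I+Y\Gamma Y^\top,\qquad B=Y^\top M^{-1}Y,\qquad W=\Gamma B.$$

These are the matrices of a ridge regression:

$$\mathbf x^\top B\mathbf x=\min_{\mathbf c}\Big\{\|Y(\mathbf x-\mathbf c)\|^2+\sum_j c_j^2/\eta_j\Big\},\tag{3}$$

where $c_j=0$ if $\eta_j=0$, and the minimizer is $\mathbf c=W\mathbf x$. Thus $XW$ reconstructs $X$ from the features in the support of $\boldsymbol\eta$, which index the nonzero rows of $W$. Define the *relaxed error* $T$ and the *effective size* $m$ by

$$T=\mathrm{Tr}\,B,\qquad \pi_j=\eta_jB_{jj}\in[0,1),\qquad m=\sum_j\pi_j=\mathrm{Tr}\,W.$$

The number $\pi_j$ relaxes the 0–1 decision on feature $j$. For $\lambda>0$, the model is

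$$\min_{\boldsymbol\eta,\mathbf w}\ F=T+\lambda\ln\det M+\sum_i\psi(w_i).\tag{4}$$

To describe its critical points, write

$$z_j=\frac{\|B_{j\cdot}\|^2}{\lambda B_{jj}},\qquad r_i=\|\mathbf p_i^\top(I-W)\|^2,\qquad q_i=r_i+\lambda\,\mathbf p_i^\top(I-W)\Gamma\mathbf p_i .$$

Appendix A shows that the first-order conditions of (4) are

$$z_j\le1\ \text{ for all } j,\qquad z_j=1\ \text{ if }\eta_j>0,\tag{5a}$$

$$w_iq_i=\rho(q_i)\ \text{ for all } i.\tag{5b}$$

A point satisfying (5) is *critical*. For the squared loss, (5b) forces $\mathbf w=\mathbf 1$.

Since $B=Y^\top(Y-YW)$, condition (5a) implies that $W$ minimizes

$$\|Y-YW'\|_F^2+2\sum_j\sqrt{\lambda B_{jj}}\,\|W'_{j\cdot}\|$$

over $W'$. So (4) is a reweighted ℓ2,1 model, in which each feature is priced by the size of its own unexplained part.

### C. From the Relaxation to a Feature Set

*Lemma 1 (Rounding):* For any $\boldsymbol\eta\ge0$ and $\mathbf w\ge0$, one can find in deterministic polynomial time a subset $S$ of the support of $\boldsymbol\eta$ and a matrix $H$ such that

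$$|S|\le\lceil m\rceil+1,\qquad \|Y-Y_SH\|_F^2\le T,$$

where $Y_S$ consists of the columns indexed by $S$.

It therefore suffices to control $T$ and $m$.

## IV. Analyzing and Solving the Model

### A. Quality of Critical Points

For $0<\nu<\mathrm{rank}\,X$, let $t_\nu>0$ solve $\mathrm{Tr}\,[X^\top X(X^\top X+t_\nu I)^{-1}]=\nu$, and put $D(\nu)=\nu t_\nu$. This is the expected squared error of the determinantal point process with kernel $X^\top X/t_\nu$, whose expected size is $\nu$ [9].

*Theorem 1 (Squared Loss):* Let $\rho(t)=t$. Every critical point of (4) satisfies $\lambda m\le T$ and $\sqrt T\le\sqrt{\mathrm{OPT}_k}+\sqrt{\lambda k}$ for all $k$. If $\boldsymbol\eta\ne0$, the set $S$ of Lemma 1 satisfies

$$\mathcal E(S)\le T\le D(m),\qquad\text{and}\qquad D(m)\le\frac m{m-k}\,\mathrm{OPT}_k\ \text{ for all }k<m.\tag{6}$$

For every list of nonzero singular values and every $m$ strictly between $0$ and its length, some matrix with these nonzero singular values has, for some $\lambda$, a critical point of effective size $m$ with $T=D(m)$.

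The proof uses the fact that the dictionary and the response are the same matrix. Summing (5a) over all features then bounds $\|B\|_F$, so no direction can carry much of the error. Summing it over the support ties $\lambda$ to $m$. A Cauchy–Schwarz inequality eliminates $\lambda$.

*Corollary 1:* Let $\rho(t)=t$, $\mathbf w=\mathbf 1$, $\varepsilon>0$ and $\mathrm{OPT}_k>0$. Every Karush–Kuhn–Tucker point of

$$\min_{\boldsymbol\eta\ge0}\ \ln\det M\quad\text{s.t.}\quad T\le(1+\varepsilon)\mathrm{OPT}_k$$

rounds to at most $k+\lceil k/\varepsilon\rceil+1$ features with error at most $(1+\varepsilon)\mathrm{OPT}_k$.

The leading term $k/\varepsilon$ is necessary for any method [8]. We next turn to robust losses.

*Theorem 2 (Correntropy and Other Admissible Losses):* Let $\rho$ be admissible. For all $k$, every critical point of (4) satisfies

$$\max\Big\{\sum_i\rho(r_i),\ \lambda m\Big\}\le T\le\min\Big\{2\,\mathrm{OPT}_k+\lambda k,\ \tfrac43(\mathrm{OPT}_k+\lambda k)\Big\}.\tag{7}$$

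The set $S$ of Lemma 1 has $\mathcal E(S)\le2T$. In particular, $\mathcal E(S)\le\frac{4m}{m-k}\mathrm{OPT}_k$ for all $k<m$.

Here the second term of $q_i$ is essential. It charges each sample for the share of the model spent on fitting it, so a few outliers cannot occupy many features.

The constant can be removed by adding a subspace learning term. For $0<\varepsilon\le1$ and $\gamma>0$, set $\lambda=\varepsilon^2\gamma$ and

$$F_\varepsilon=\varepsilon\,(T+\lambda\ln\det M)+\gamma\ln\det(I+A/\gamma)+\sum_i\psi(w_i).\tag{8}$$

Let $Q=(I+A/\gamma)^{-1}$ and $\tilde q_i=\varepsilon q_i+\mathbf p_i^\top Q\mathbf p_i$. The critical points of (8) are given by (5a) and $w_i\tilde q_i=\rho(\tilde q_i)$.

*Theorem 3 (Relative Error $1+\varepsilon$):* Let $\rho$ be admissible. At any critical point of (8), apply Lemma 1 to $\boldsymbol\eta$ and the sample weights $\rho'(\tilde q_i)$. For all $k$, the resulting set satisfies

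$$\mathcal E(S)\le(1+6\varepsilon)(\mathrm{OPT}_k+\gamma k),\qquad |S|\le\frac4{\varepsilon^2}\Big(k+\frac{\mathrm{OPT}_k}\gamma\Big)+2.$$

If $\varepsilon\,\mathrm{OPT}_k\le\gamma k\le2\varepsilon\,\mathrm{OPT}_k$, then $\mathcal E(S)\le(1+20\varepsilon)\mathrm{OPT}_k$ and $|S|\le8k/\varepsilon^3+2$.

We do not claim that the exponent of $\varepsilon$ is optimal.

### B. Sparsity Without Rounding

A critical point of (4) may have many small rows. To exclude them, let $h(\pi)=2\pi(1-\pi)$ for $\pi\le\frac12$ and $h(\pi)=\frac12$ otherwise. This function is concave and continuously differentiable. Consider

$$F_h=F+\lambda\sum_jh(\pi_j).\tag{9}$$

*Theorem 4 (Sparse Local Minimizers):* Let $\rho$ be admissible. At any local minimizer of (9), let $S$ index the nonzero rows of $W$ and let $\kappa=|S|$. For all $k$,

$$\mathcal E(S)\le\sum_i\rho(r_i)\le3(\mathrm{OPT}_k+\lambda k),\qquad \kappa\le6\,(k+\mathrm{OPT}_k/\lambda).$$

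If $\kappa>6k$, then $\mathcal E(S)\le\frac{3\kappa}{\kappa-6k}\mathrm{OPT}_k$. For the squared loss this factor improves to $\frac{\kappa}{\kappa-6k}$.

Each of (4), (8) and (9) attains its minimum (Appendix A), so these theorems are never vacuous.

### C. Iterative Method by Block Coordinate Updates

We now take the correntropy loss and decrease $G=F+c_0\lambda\|\boldsymbol\eta\|_0$, where $c_0=1-\ln2$.

*1) Feature Update:* Let $s_j=B_{jj}/(1-\pi_j)$ and $u_j=z_j/(1-\pi_j)$. Neither depends on $\eta_j$. When only $\eta_j$ varies, $G$ equals a constant plus $\lambda f_j(\pi_j)$, where

$$f_j(\pi)=-u_j\pi-\ln(1-\pi)+c_0\mathbf 1[\pi>0]$$

(Appendix A). The minimum is attained at

$$\eta_j=(u_j-1)/s_j\ \text{ if }u_j>2,\qquad \eta_j=0\ \text{ otherwise}.\tag{10}$$

*2) Weight Update:* For all $i$, set

$$w_i\leftarrow\rho(q_i)/q_i.\tag{11}$$

**Algorithm 1** Reweighted Feature Selection Under MCC

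1. **Input:** $X$, $\sigma$, $\lambda$. Put $\theta=\min\{1,\lambda/(100n)\}$.
2. **Initialize** $\boldsymbol\eta=0$ and $w_i=\rho(\|\mathbf p_i\|^2)/\|\mathbf p_i\|^2$.
3. If some $j$ has $f_j(\pi_j)-\min f_j>10^{-3}$, update $\eta_j$ by (10) and repeat Step 3.
4. If some $i$ has $|w_iq_i-\rho(q_i)|>\theta$, update $\mathbf w$ by (11) and go to Step 3.
5. **Output** $W$ and the support $S$ of $\boldsymbol\eta$.

### D. Complexity and Convergence Analysis

Each iteration costs $O(nd^2+d^3)$ operations.

*Theorem 5 (Finite Termination With a Guarantee):* Let $\rho(t)=1-e^{-t/2\sigma^2}$ and $G_0=\sum_i\big(1+\ln^+(\|\mathbf p_i\|^2/2\sigma^2)\big)$. Algorithm 1 stops after at most $G_0\max\{10^3/\lambda,\,4/\theta^2\}$ updates. For all $k$, its output satisfies

$$\mathcal E(S)\le\sum_i\rho(r_i)\le2.2\,(\mathrm{OPT}_k+\lambda k),\qquad |S|\le5\,(k+\mathrm{OPT}_k/\lambda).$$

The value $\mathrm{OPT}_k$ need not be known. For $0<\varepsilon\le1$, run the algorithm with $\lambda=2^l\varepsilon/k$ for $0\le l\le\lceil\log_2(n/\varepsilon)\rceil$, and keep the best output with at most $10k$ features. The first $\lambda$ with $\lambda k\ge\mathrm{OPT}_k$ shows that its loss is at most $6.6\,\mathrm{OPT}_k+2.2\varepsilon$. The time is polynomial in $n$, $d$, $G_0$ and $1/\varepsilon$.

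## V. Comparison With Separable Penalties

In this section $\rho(t)=t$ and $\mathbf w=\mathbf 1$. The plain ℓ2,1 model is

$$\min_W\ \|X-XW\|_F^2+2\sqrt\lambda\,\|W\|_{2,1}.\tag{12}$$

Any minimizer equals $\Gamma B$ for $\eta_j=\|W_{j\cdot}\|/\sqrt\lambda$, so $T$, $m$ and Lemma 1 apply to it as well.

*Theorem 6 (The Plain ℓ2,1 Model):*

(a) Every minimizer of (12) satisfies $T\le\Big(1+\frac{\sqrt{kd}}{2(m-k)}\Big)^2\mathrm{OPT}_k$ for all $k<m$.

(b) Let $\kappa<d$ be positive multiples of $k$. There are $X$ and $\lambda$ for which (12) has a unique minimizer, its support $S$ has size $\kappa$, $\kappa/2\le m\le\kappa$, and

$$\mathcal E(S)\ge\frac{k(d-\kappa)}{5\kappa^2}\,\mathrm{OPT}_k>0.$$

The two parts agree up to a constant when $4k\le\kappa\le\sqrt{kd}$. Thus the plain model needs an effective size of order $\sqrt{kd}$ to guarantee a constant factor, whereas $2k$ suffices for (4). Nonconvex separable penalties, such as ℓ2,p and log-sum, do not remove the dependence on $d$.

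*Proposition 1:* Let $g\ge0$ be continuous with $g(0)=0$, and suppose $g(t)\ge\beta t$ near $0$ for some $\beta>0$. For all $\kappa\ge1$ and $C>0$, there is an $X$ such that $\|X-XW\|_F^2+\sum_jg(\|W_{j\cdot}\|)$ has a local minimizer whose support $S$ has size $\kappa$ and satisfies $\mathcal E(S)>C\cdot\mathrm{OPT}_1$.

## VI. Conclusion

When the ℓ2,1 penalty is reweighted through a log-determinant, first-order criticality certifies the quality of the features on any data. The trade-off is asymptotically optimal for the squared loss, and relative-error guarantees persist under MCC. The plain ℓ2,1 penalty and its usual separable variants have no such dimension-free guarantee. It remains open whether a model can give the factor $1+\varepsilon$ with $O(k/\varepsilon)$ features at every critical point under MCC.

## Appendix A: Derivatives and Rounding

### A. Basic Identities

Let $R=M^{-1}Y$ and $K=I-M^{-1}$, so that $0\preceq K\preceq I$. Direct multiplication gives

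$$R=Y(I-W),\quad I-W=(I+\Gamma A)^{-1},\quad B=A(I-W)=R^\top R+B\Gamma B,\quad K=R\Gamma Y^\top.$$

Hence $\mathrm{Tr}\,K=m$, $q_i\ge r_i>0$, and $w_iq_i=\|R_{i\cdot}\|^2+\lambda K_{ii}$. With the definition of $z_j$, this yields

$$T=\|R\|_F^2+\lambda\sum_jz_j\pi_j,\qquad \sum_iw_iq_i=\|R\|_F^2+\lambda m,\qquad \|B\|_F^2=\lambda\sum_jz_jB_{jj}.\tag{13}$$

In particular,

$$z_j\le\alpha\text{ for all }j\ \Longrightarrow\ \|B\|_F^2\le\alpha\lambda T,\tag{14}$$

$$z_j=1\text{ on the support}\ \Longrightarrow\ T=\|R\|_F^2+\lambda m=\sum_iw_iq_i.\tag{15}$$

By (3), $B\preceq A$, the matrix $B$ is nondecreasing in $\mathbf w$, and $T$ is concave in $\mathbf w$. The function $\ln\det M=\ln\det(I+\Gamma^{1/2}A\Gamma^{1/2})$ is also nondecreasing and concave in $\mathbf w$.

### B. First-Order Conditions

Vary only $\eta_j$, and let $B^0$ be the value of $B$ at $\eta_j=0$. The Sherman–Morrison formula gives $\pi_j=\eta_jB^0_{jj}/(1+\eta_jB^0_{jj})$ and

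$$B=B^0-\pi_j\frac{(B^0_{j\cdot})^\top B^0_{j\cdot}}{B^0_{jj}},\qquad \ln\det M=\text{const}-\ln(1-\pi_j).\tag{16}$$

Thus $B_{j\cdot}=(1-\pi_j)B^0_{j\cdot}$, $s_j=B^0_{jj}$, $u_j=\|B^0_{j\cdot}\|^2/(\lambda B^0_{jj})$, and $T=\text{const}-\lambda u_j\pi_j$. This proves the formula for $f_j$. It also gives $\partial F/\partial\eta_j=\lambda B_{jj}(1-z_j)$, and hence (5a).

When $\mathbf w$ varies, $dB=(I-W)^\top dA\,(I-W)$ and $d\ln\det M=\mathrm{Tr}[(I-W)\Gamma\,dA]$. Therefore $\partial(T+\lambda\ln\det M)/\partial w_i=q_i$. The condition $0\in q_i+\partial\psi(w_i)$ says that $w_i$ minimizes $wq_i+\psi(w)$, which is (5b). The same computation applies to (8).

For the existence of minimizers, note that $\psi$ vanishes on $[\rho'(0),\infty)$ and that all other terms of (4), (8) and (9) are nondecreasing in $\mathbf w$. We may thus require $w_i\le\rho'(0)$. All terms are nonnegative and lower semicontinuous. Since $\phi$ is unbounded, $\psi(w)\to\infty$ as $w\downarrow0$. Also $\det M\ge1+\eta_jA_{jj}$. The sublevel sets are therefore compact.

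### C. Proof of Lemma 1

Let $\kappa=\lceil m\rceil+1$. If the columns of $Y$ in the support have rank at most $\kappa$, take a basis of them. Its least-squares error is at most $\|Y-YW\|_F^2\le T$.

Otherwise, let $\mu_l$ and $\mathbf v_l$ be the eigenvalues and orthonormal eigenvectors of $Y\Gamma Y^\top$. Draw a set $S$ of size $\kappa$ with probability $\det(A_{SS})\prod_{j\in S}\eta_j/e_\kappa(\boldsymbol\mu)$. For $\mathbf y\in\mathbb R^n$, compute the coefficient of $t$ in $e_{\kappa+1}(Y\Gamma Y^\top+t\mathbf y\mathbf y^\top)$ by the Cauchy–Binet formula, and again in the eigenbasis. This gives

$$\mathbb E\,\mathrm{dist}(\mathbf y,\mathrm{span}\,Y_S)^2=\sum_l(\mathbf v_l^\top\mathbf y)^2\,\frac{e_\kappa(\boldsymbol\mu_{-l})}{e_\kappa(\boldsymbol\mu)},\tag{17}$$

where $\boldsymbol\mu_{-l}$ omits $\mu_l$.

As a function of $r$, $e_r(\boldsymbol\mu_{-l})$ is proportional to the law of a sum of independent Bernoulli variables with means $\mu_i/(1+\mu_i)$, $i\ne l$. The mean of the sum is at most $m$. By Darroch's theorem [26], such a law is unimodal, and each mode is the floor or the ceiling of its mean. Hence $e_\kappa(\boldsymbol\mu_{-l})\le e_{\kappa-1}(\boldsymbol\mu_{-l})$, and

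$$e_\kappa(\boldsymbol\mu)=e_\kappa(\boldsymbol\mu_{-l})+\mu_le_{\kappa-1}(\boldsymbol\mu_{-l})\ge(1+\mu_l)\,e_\kappa(\boldsymbol\mu_{-l}).$$

So (17) is at most $\mathbf y^\top M^{-1}\mathbf y$. Summing over the columns of $Y$ bounds the expected error by $T$.

This expectation is a convex combination of the expectations conditioned on $j\in S$. Given $j\in S$, the set $S\setminus\{j\}$ has a law of the same form, with size $\kappa-1$ and with the columns projected orthogonally to column $j$. Each conditional expectation is thus computable from characteristic polynomials, as in (17). Choosing the best $j$ and repeating $\kappa$ times completes the proof. ∎

## Appendix B: Analysis of Critical Points

### A. Two Inequalities

*Lemma 2:* Let $\mathbf w=\mathbf 1$, $\boldsymbol\eta\ne0$ and $\alpha\ge1$. If $z_j\le\alpha$ for all $j$ and $z_j=1$ on the support, then $T\le D(m/\alpha)$.

*Proof:* Put $\tilde B=M^{-1/2}XX^\top M^{-1/2}$, which has the same nonzero eigenvalues as $B$. Let $t=\alpha T/m$ and $\Sigma=\tilde B+tM^{-1}$. Since $XX^\top+tI=M^{1/2}\Sigma M^{1/2}$,

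$$\mathrm{Tr}(\tilde B\Sigma^{-1})=\mathrm{Tr}[XX^\top(XX^\top+tI)^{-1}].$$

By (14) and (15),

$$\mathrm{Tr}(\tilde B\Sigma)=\|B\|_F^2+t\|R\|_F^2\le\alpha\lambda T+t(T-\lambda m)=tT.$$

The Cauchy–Schwarz inequality for $\tilde B^{1/2}\Sigma^{1/2}$ and $\tilde B^{1/2}\Sigma^{-1/2}$ gives $T^2\le\mathrm{Tr}(\tilde B\Sigma)\,\mathrm{Tr}(\tilde B\Sigma^{-1})$. Hence

$$\mathrm{Tr}[XX^\top(XX^\top+tI)^{-1}]\ge T/t=m/\alpha.$$

The left side is strictly decreasing in $t$. Thus $t\le t_{m/\alpha}$, which is the claim. ∎

*Lemma 3:* Let $\rho$ be admissible and $\theta\ge0$. Suppose that $z_j\le\alpha$ for all $j$ and $w_iq_i\le\rho(q_i)+\theta$ for all $i$. Put $\Lambda=\mathrm{OPT}_k+n\theta$. Then, for some $b\in[0,\Lambda]$,

$$T\le\Lambda-b+\sqrt{\alpha(\lambda k+b)T}.\tag{18}$$

Consequently,

$$T\le\max\{2,\alpha\}\Lambda+\alpha\lambda k.\tag{19}$$

*Proof:* Let $V$ attain $\mathrm{OPT}_k$, with orthogonal projector $P_V$, and let $\delta_i=\mathrm{dist}(\mathbf p_i,V)^2$. Split the samples into $J=\{i:\delta_i\le q_i\}$ and its complement $O$. By (2),

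$$\sum_{i\in J}w_i\delta_i+\sum_{i\in O}w_iq_i=\sum_iw_i\min\{\delta_i,q_i\}\le\Lambda.\tag{20}$$

In this proof the subscripts $J$ and $O$ select rows. Put $b=\lambda\,\mathrm{Tr}\,K_{OO}$. Then $\sum_{i\in O}w_iq_i=\|R_O\|_F^2+b$, so $0\le b\le\Lambda$.

Let $N=(M^{-1})_{OO}=I-K_{OO}$. The block inversion formula gives

$$B=Y_J^\top(M_{JJ})^{-1}Y_J+R_O^\top N^{-1}R_O.$$

Stack $Z_J=(M_{JJ})^{-1/2}Y_J$ and $Z_O=N^{-1/2}R_O$ into a matrix $Z$. Then $Z^\top Z=B$, so $\|Z\|_F^2=T$ and $\|ZZ^\top\|_F=\|B\|_F$.

Let $P$ project orthogonally onto the column space of $Z_JP_V$, which has dimension at most $k$. Since $M_{JJ}\succeq I$,

$$\|Z_J\|_F^2-\mathrm{Tr}(PZ_JZ_J^\top)\le\|Z_J(I-P_V)\|_F^2\le\|Y_J(I-P_V)\|_F^2=\sum_{i\in J}w_i\delta_i.$$

For the other block,

$$\|Z_O\|_F^2-\mathrm{Tr}(K_{OO}Z_OZ_O^\top)=\|R_O\|_F^2.$$

Adding these and using (20) gives $T\le\Lambda-b+\langle P\oplus K_{OO},ZZ^\top\rangle$. As $0\preceq K_{OO}\preceq I$, we have $\|P\oplus K_{OO}\|_F^2\le k+b/\lambda$. The Cauchy–Schwarz inequality and (14) now give (18).

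Finally, the square root in (18) is at most $\frac12T+\frac12\alpha(\lambda k+b)$. Thus $T\le2(\Lambda-b)+\alpha b+\alpha\lambda k$, which implies (19). ∎

### B. Proof of Theorem 1 and Corollary 1

The bound $\lambda m\le T$ follows from (15). Since $B\preceq X^\top X$, the eigenvalues of $B$ after the $k$ largest sum to at most $\mathrm{OPT}_k$. Hence

$$T\le\mathrm{OPT}_k+\sqrt k\,\|B\|_F.\tag{21}$$

By (14), $T\le\mathrm{OPT}_k+\sqrt{\lambda kT}$, which gives the bound on $\sqrt T$.

Lemma 1 gives $\mathcal E(S)\le T$, and Lemma 2 with $\alpha=1$ gives $T\le D(m)$. If $a_1\ge a_2\ge\cdots$ are the eigenvalues of $X^\top X$, then $\nu=\sum_la_l/(a_l+t_\nu)\le k+\mathrm{OPT}_k/t_\nu$. Therefore

$$D(\nu)\le\frac\nu{\nu-k}\,\mathrm{OPT}_k\qquad(k<\nu),\tag{22}$$

and (6) follows.

For equality, pad the squared singular values with zeros until their number $d$ is a power of two. Let $X$ be the positive semidefinite square root of the matrix with these eigenvalues whose eigenvectors are the normalized columns of a Hadamard matrix. Take $\eta_j=1/t_m$ for all $j$. Then $B=t_mA(A+t_mI)^{-1}$, the effective size is $m$, and $T=D(m)$. Both $B$ and $B^2$ have constant diagonal, so (5a) holds with $\lambda=\mathrm{Tr}B^2/\mathrm{Tr}B$.

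For the corollary, the case $\boldsymbol\eta=0$ is immediate. Otherwise the multiplier $\xi\ge0$ satisfies $B_{jj}\ge\xi\|B_{j\cdot}\|^2$ for all $j$, with equality on the support. Thus $\xi>0$, the constraint is active, and (5a) holds with $\lambda=1/\xi$. By (6), either $m\le k$ or $1+\varepsilon\le m/(m-k)$. In both cases $m\le k+k/\varepsilon$, and Lemma 1 applies. ∎

### C. Proof of Theorem 2

By (15) and (5b), $\lambda m\le T$ and $\sum_i\rho(r_i)\le\sum_i\rho(q_i)=T$. Apply Lemma 3 with $\alpha=1$ and $\theta=0$. Inequality (19) is the first upper bound in (7). The second follows from (18) and $\sqrt{(\lambda k+b)T}\le\lambda k+b+T/4$.

For the pair $(S,H)$ of Lemma 1, the right half of (2) gives

$$\mathcal E(S)\le\sum_i\rho(q_i)+\|Y-Y_SH\|_F^2\le2T.$$

For $k<m$ we have $T\le2\,\mathrm{OPT}_k+kT/m$, which gives the last claim. ∎

### D. Proof of Theorem 3

Put

$$U=\sum_iw_i\|Q^{1/2}\mathbf p_i\|^2=\gamma\,\mathrm{Tr}(I-Q).$$

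Take $V$ and $\delta_i$ as in Lemma 3, and let $\Pi$ project orthogonally onto $Q^{1/2}V$. Then

$$\sum_iw_i\|\Pi Q^{1/2}\mathbf p_i\|^2=\gamma\,\mathrm{Tr}[\Pi(I-Q)]\le\gamma k.$$

Since $Q\preceq I$, we also have $\|(I-\Pi)Q^{1/2}\mathbf p_i\|^2\le\min\{\delta_i,\tilde q_i\}$. As $w_i=\rho(\tilde q_i)/\tilde q_i$, inequality (2) yields

$$U\le\mathrm{OPT}_k+\gamma k.\tag{23}$$

Consider any weights $0\le\mathbf w'\le\mathbf w$, and mark the corresponding quantities with a prime. By (3), $B'\preceq A'$ and $B'\preceq B$. Using (14), $\|I-Q\|_F^2\le U/\gamma$ and $\lambda=\varepsilon^2\gamma$, we get

$$T'\le\mathrm{Tr}(A'Q)+\mathrm{Tr}[B(I-Q)]\le\sum_iw_i'\,\mathbf p_i^\top Q\mathbf p_i+\varepsilon\sqrt{UT}.\tag{24}$$

The choice $\mathbf w'=\mathbf w$ gives $T\le U+\varepsilon\sqrt{UT}$, and hence $T\le4U$.

Now take $w_i'=\rho'(\tilde q_i)$, which is at most $w_i$ by concavity. Let $\hat r_i$ be the squared residuals of the pair $(S,H)$ from Lemma 1. By (24), $\sum_iw_i'\hat r_i\le\sum_iw_i'\tilde q_i+2\varepsilon U$. By (15), $\sum_i\rho(\tilde q_i)=\sum_iw_i\tilde q_i=\varepsilon T+U$. The tangent inequality for $\rho$ gives

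$$\mathcal E(S)\le\sum_i\big[\rho(\tilde q_i)+w_i'(\hat r_i-\tilde q_i)\big]\le(1+6\varepsilon)U.$$

Also $m'\le m\le T/\lambda\le4U/(\varepsilon^2\gamma)$. With (23), these prove the two bounds. The final statement follows by substitution. ∎

### E. Proof of Theorem 4

Vary only $\eta_j$, and use $\pi_j$ as the coordinate. By (16), $T$ and every $\pi_l$ are affine in $\pi_j$. So $F_h$ is a concave function plus $\lambda[h(\pi_j)-\ln(1-\pi_j)]$. The bracket has second derivative $(1-\pi_j)^{-2}-4<0$ on $(0,\frac12)$. At a local minimizer, therefore, each $\pi_j$ is zero or at least $\frac12$, and $\kappa\le2m$.

On the support, $h'(\pi_l)=0$. Off the support, $\pi_l$ stays zero when any variable other than $\eta_l$ moves. The only nonzero partial derivatives of $\lambda\sum_lh(\pi_l)$ are thus $2\lambda B_{jj}$, with respect to those $\eta_j$ that vanish. Hence (5b) holds, $z_j=1$ on the support, and $z_j\le3$ everywhere.

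By (15), $\sum_i\rho(r_i)\le T$ and $\lambda\kappa\le2T$. By (19), $T\le3(\mathrm{OPT}_k+\lambda k)$. This proves the first two bounds. For $\kappa>6k$ it also gives $T\le3\,\mathrm{OPT}_k+6kT/\kappa$, which is the third. For the squared loss, use Lemma 2 with $\alpha=3$ and (22) with $\nu=m/3\ge\kappa/6$. ∎

### F. Proof of Theorem 5

*1) Termination:* Always $G\ge0$. Initially $G=\sum_i\phi(\|\mathbf p_i\|^2)\le G_0$, because $\rho(t)\le\min\{1,t/2\sigma^2\}$. Each feature update lowers $G$ by more than $10^{-3}\lambda$.

Since $T+\lambda\ln\det M$ is concave in $\mathbf w$ with gradient $\mathbf q$, a weight update lowers $G$ by at least $\sum_i[w_iq_i+\psi(w_i)-\phi(q_i)]$. Each summand is nonnegative. For $|s|\le\frac12$, the definition of $\psi$, the monotonicity of $\rho$ and $\rho\le1$ show that it is at least

$$\phi((1+s)q_i)-\phi(q_i)-sw_iq_i\ \ge\ \rho(q_i)\ln(1+s)-sw_iq_i\ \ge\ s\,(\rho(q_i)-w_iq_i)-s^2.$$

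For the index found in Step 4, one of $s=\pm\theta/2$ makes this at least $\theta^2/4$. The bound on the number of updates follows.

*2) Quality:* Let $\chi(x)=x-1-\ln x$ and $\tau=10^{-3}$, and note that $\chi(2)=c_0$. At termination, $f_j(\pi_j)\le\min f_j+\tau$ for all $j$.

If $\eta_j=0$, then $z_j=u_j$, and either $u_j\le2$ or $\chi(u_j)\le c_0+\tau$. Hence $z_j\le2.01$.

If $\eta_j>0$, then $f_j(\pi_j)\le f_j(0)+\tau=\tau<c_0$, which forces $u_j>1$. Moreover,

$$f_j(\pi_j)=c_0-\chi(u_j)+\chi(z_j),\qquad f_j(1-1/u_j)=c_0-\chi(u_j).$$

So $\chi(z_j)\le\tau$ and $\chi(u_j)\ge c_0-\tau$. It follows that $0.95\le z_j\le1.05$, $u_j\ge1.99$, and $\pi_j=1-z_j/u_j\ge0.47$.

Lemma 3 with $\alpha=2.01$ and $n\theta\le\lambda/100$ gives $T\le2.04(\mathrm{OPT}_k+\lambda k)$. By (13), $T\ge0.44\lambda|S|$ and

$$\sum_i\rho(r_i)\le\sum_iw_iq_i+n\theta\le T/0.95+\lambda/100.$$

Both claims follow. ∎

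## Appendix C: Separable Penalties

### A. Proof of Theorem 6

A matrix $W$ minimizes (12) exactly when each row of $A(I-W)$ has norm at most $\sqrt\lambda$, and row $j$ equals $\sqrt\lambda\,W_{j\cdot}/\|W_{j\cdot}\|$ whenever $W_{j\cdot}\ne0$. With $\eta_j=\|W_{j\cdot}\|/\sqrt\lambda$, this gives $W=\Gamma A(I-W)$, and hence $W=\Gamma B$. So $\|B_{j\cdot}\|^2\le\lambda$ for all $j$, with equality on the support.

(a) These conditions give $\|B\|_F^2\le d\lambda$ and $\lambda\sum_j\eta_j=\mathrm{Tr}(B\Gamma B)\le T$. Let $E$, with columns $E_j$, be the residual of $X$ after projection onto its top $k$ left singular vectors. Then $\|E\|_F^2=\mathrm{OPT}_k$. Eigenvalue interlacing gives

$$m-k\le\mathrm{Tr}[E\Gamma E^\top(I+E\Gamma E^\top)^{-1}]\le\sum_j\frac{\eta_j\|E_j\|^2}{1+\eta_j\|E_j\|^2}.$$

Using $x/(1+x)\le\sqrt x/2$ and the Cauchy–Schwarz inequality, we obtain $m-k\le\frac12\sqrt{T\cdot\mathrm{OPT}_k/\lambda}$. By (21),

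$$T\le\mathrm{OPT}_k+\sqrt{kd\lambda}\le\mathrm{OPT}_k+\frac{\sqrt{kd}}{2(m-k)}\sqrt{T\cdot\mathrm{OPT}_k},$$

which implies (a).

(b) Write $\kappa=ks$ and $d=k(s+N)$. Let $X$ be block diagonal with $k$ equal blocks. In the standard basis $\mathbf e_0,\dots,\mathbf e_s$, a block has $s$ noisy columns $2\mathbf e_0+\mathbf e_j$ and $N$ clean columns equal to $\mathbf e_0$. Set $\eta_j=1$ on the noisy columns and $\eta_j=0$ on the clean ones.

Within a block, let $\mathbf x'$ be the noisy part of $\mathbf x$, and substitute $\mathbf c=\mathbf x'/2+\mathbf v$ in (3). This gives

$$\mathbf x^\top B\mathbf x=\tfrac12\|\mathbf x'\|^2+\min_{\mathbf v\in\mathbb R^s}\big\{(\mathbf 1^\top\mathbf x-2\,\mathbf 1^\top\mathbf v)^2+2\|\mathbf v\|^2\big\}=\tfrac12\|\mathbf x'\|^2+\frac{(\mathbf 1^\top\mathbf x)^2}{2s+1}.$$

All noisy rows of $B$ have the same norm, which we call $\sqrt\lambda$. The clean rows have strictly smaller norm. Hence $W=\Gamma B$ minimizes (12).

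All minimizers share the same fit $XW$, by strict convexity of the squared error. They therefore all vanish on the clean rows. The noisy columns are linearly independent, so the minimizer is unique. On its support, $\pi_j=\frac12+\frac1{2s+1}$, which gives $\kappa/2\le m\le\kappa$.

Each clean column has squared distance $1/(4s+1)$ from the span of the noisy ones. Thus $\mathcal E(S)\ge kN/(5s)$. One clean column per block gives error $ks$, and $\mathrm{rank}\,X>k$, so $0<\mathrm{OPT}_k\le ks$. The ratio is at least $N/(5s^2)=k(d-\kappa)/(5\kappa^2)$. ∎

### B. Proof of Proposition 1

Take $\kappa$ orthogonal columns of squared norm $a>g(1)$. Add $N$ copies of a further orthogonal column of squared norm $\beta/(2\sqrt N)$. Let $\mathbf x$ be the indicator row vector of the copies, and let $\mathbf e_j$ denote the coordinate row vectors. The objective separates as

$$\sum_{j\le\kappa}\big[a\|\mathbf e_j-W_{j\cdot}\|^2+g(\|W_{j\cdot}\|)\big]+\Big[\frac\beta{2\sqrt N}\Big\|\mathbf x-\sum_{j>\kappa}W_{j\cdot}\Big\|^2+\sum_{j>\kappa}g(\|W_{j\cdot}\|)\Big].$$

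Each of the first $\kappa$ terms has a global minimizer, which is nonzero because $g(1)<a$. The last bracket is at least its value at zero plus $\sum_{j>\kappa}[g(\|W_{j\cdot}\|)-\beta\|W_{j\cdot}\|]$, so zero minimizes it locally. The resulting local minimizer has $\mathcal E(S)=\beta\sqrt N/2$, whereas $\mathrm{OPT}_1\le\kappa a$. Taking $N$ large completes the proof. ∎

## References

[1] N. Zhou, Y. Xu, H. Cheng, Z. Yuan, and B. Chen, "Maximum correntropy criterion-based sparse subspace learning for unsupervised feature selection," *IEEE Trans. Circuits Syst. Video Technol.*, vol. 29, no. 2, 2019.

[2] D. Cai, C. Zhang, and X. He, "Unsupervised feature selection for multi-cluster data," in *Proc. KDD*, 2010.

[3] S. Wang, W. Pedrycz, Q. Zhu, and W. Zhu, "Subspace learning for unsupervised feature selection via matrix factorization," *Pattern Recognit.*, vol. 48, no. 1, 2015.

[4] P. Zhu, W. Zuo, L. Zhang, Q. Hu, and S. C. K. Shiu, "Unsupervised feature selection by regularized self-representation," *Pattern Recognit.*, vol. 48, no. 2, 2015.

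[5] J. Bien, Y. Xu, and M. W. Mahoney, "CUR from a sparse optimization viewpoint," in *Proc. NIPS*, 2010.

[6] A. Sood and T. Hastie, "A statistical view of column subset selection," arXiv:2307.12892.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory Comput.*, vol. 2, 2006.

[8] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. SODA*, 2012.

[9] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *Proc. NeurIPS*, 2020.

[10] K. Axiotis and T. Yasuda, "Performance of ℓ1 regularization for sparse convex optimization," arXiv:2307.07405.

[11] K. L. Clarkson and D. P. Woodruff, "Input sparsity and hardness for robust subspace approximation," in *Proc. FOCS*, 2015.

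[12] A. Bhaskara and S. Kumar, "Low rank approximation in the presence of outliers," arXiv:1804.10696.

[13] A. Deshpande and R. Pratap, "Subspace approximation with outliers," arXiv:2006.16573.

[14] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[15] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[16] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, no. 7, 2007.

[17] D. Wipf and S. Nagarajan, "Iterative reweighted ℓ1 and ℓ2 methods for finding sparse solutions," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, 2010.

[18] M. E. Tipping and A. C. Faul, "Fast marginal likelihood maximisation for sparse Bayesian models," in *Proc. AISTATS*, 2003.

[19] D. Shutin, T. Buchgraber, S. R. Kulkarni, and H. V. Poor, "Fast variational sparse Bayesian learning with automatic relevance determination for superimposed signals," *IEEE Trans. Signal Process.*, vol. 59, no. 12, 2011.

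[20] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, no. 1, 1976.

[21] E. Ollila and D. E. Tyler, "Regularized M-estimators of scatter matrix," *IEEE Trans. Signal Process.*, vol. 62, no. 22, 2014.

[22] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," in *Proc. SODA*, 2019.

[23] M. Dereziński, F. Liang, and M. W. Mahoney, "Bayesian experimental design using regularized determinantal point processes," in *Proc. AISTATS*, 2020.

[24] A. Deshpande and L. Rademacher, "Efficient volume sampling for row/column subset selection," in *Proc. FOCS*, 2010.

[25] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, no. 3, 1992.

[26] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, no. 3, 1964.
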